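\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}_N}
\newcommand{\Sn}{\mathcal{S}_N}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\boldsymbol{\theta}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Eigenvalue Distribution of Saddle--point
Matrices from a Model Elliptic Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the asymptotic spectrum of the scaled saddle--point
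matrices of the Poisson control problem, discretized by linear elements on a
uniform mesh of the unit square, with a fixed regularization parameter.
Durastante and Furci found their symbol by means of the block Szeg\H{o} theorem
and the theory of Generalized Locally Toeplitz (GLT) sequences. We give a direct
proof in two steps, in which the only result used from matrix theory is the
spectral theorem. We also show that the domain $[0,\pi]^2$ in their statement is
incorrect: the theorem holds, and is proved here, on $[-\pi,\pi]^2$. Finally, we
cover advection and reaction terms with constant coefficients, and we recover
their two preconditioning theorems with a mesh--independent bound on the number
of outliers.
\end{abstract}

\section{Introduction}

The optimality conditions of a quadratic problem with linear constraints form a
saddle--point system, and the design of iterative solvers for it depends on
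knowledge of its spectrum~\cite{BGL}. We consider the systems generated by the
distributed control problem
\begin{equation}\label{eq:problem}
\left\{
\begin{array}{l}
\displaystyle\min_{y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2
 +\frac{\alpha}{2}\|u\|_{L^2(\Omega)}^2,\\[2mm]
-\nabla^2y=u+z\ \text{ in }\Omega=(0,1)^2,\qquad
y\text{ prescribed on }\partial\Omega,
\end{array}\right.
\end{equation}
where $\alpha>0$ is fixed. The main theorem of Durastante and
Furci~\cite[Theorem~5]{DF} identifies a $3\times3$ matrix function $\f$ that
describes the limiting eigenvalue distribution of the scaled finite element
matrices $\{\A\}_N$ of~\eqref{eq:problem}. Their proof permutes $\A$ into a
perturbed two--level block Toeplitz matrix, applies Tilli's extension of
Szeg\H{o}'s theorem~\cite{Tilli}, and removes the perturbation through the
algebra of block GLT sequences. The analytic work is thus contained in the
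quoted results.

A self--contained argument can be extracted from any of the usual proofs of
Szeg\H{o}'s theorem. The moment method of Kac, Murdock and Szeg\H{o}~\cite{KMS},
which the survey~\cite[Section~2]{BAM} regards as the simplest, requires the
asymptotic traces of all powers, a uniform bound on the spectra, and the
Weierstrass theorem. The circulant method~\cite{Gray} requires a second matrix
sequence and its diagonalization, a theorem comparing the two spectra, and a
limit of Riemann sums. The method of Berezin~\cite{Berezin}, in the recent form
given for scalar symbols by Camper and Mitkovski~\cite{CM}, requires two
convexity inequalities, the convergence of a smoothed symbol, and approximation
by differences of convex functions.

Our proof needs none of these steps. We check that plane waves are approximate
eigenvectors of $\A$ itself, expand them in the exact eigenvectors, and average
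over the frequency. This treats every test function directly, with no
reordering, no comparison matrix and no perturbation theorem. The individual
ideas are classical, and our contribution is their combination. The closest
argument is that of~\cite{Berezin,CM}, from which the averaging identity comes.
Squared inner products between two families of eigenvectors serve as weights in
the proof of Hoffman and Wielandt~\cite{HW}, and the relation between Fourier
vectors and Toeplitz eigenvectors is studied in~\cite{ZT}. The quadratic
majorant of the test function is Korovkin's device~\cite{Korovkin}, brought to
Toeplitz matrices in~\cite{Serra}; see also~\cite{LS} for quadratic remainder
estimates with smooth test functions.

One correction is necessary. The statement in~\cite{DF} takes $[0,\pi]^2$ as the
domain of $\f$, and in that literal form it is false for every $\alpha>0$
(Proposition~\ref{pro:domain}). We prove it, under the same hypotheses, on
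$[-\pi,\pi]^2$. This is the relation reached in~\cite[(3.23)]{DF}, just before a
last step that appeals to a symmetry which $\f$ does not have.

In Section~\ref{sec:matrices} we write down the matrices.
Section~\ref{sec:spectral} contains the new proof, the correction, and the
extension to lower order terms. Section~\ref{sec:prec}, which is independent of
it, treats the preconditioners of~\cite{DF}. Section~\ref{sec:example} shows the
effect of the correction on an example, and Section~\ref{sec:end} concludes.

\section{From the control problem to the sequence $\{\A\}_N$}
\label{sec:matrices}

Let $h=1/(n+1)$. Divide $\Omega$ into squares of side $h$, and cut each square
along the diagonal of direction $(1,1)$. The interior nodes, and their piecewise
linear basis functions $\phi_\bj$, are indexed by $\Lambda=\{1,\dots,n\}^2$. For
a trigonometric polynomial
$g(\bt)=\sum_{\bk}\hat g_\bk e^{\iota\langle\bk,\bt\rangle}$, with $\iota^2=-1$,
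put $T_n(g)=[\hat g_{\bi-\bj}]_{\bi,\bj\in\Lambda}$. The mass and stiffness
matrices are $h^2M$ and $K$, where $M=T_n(m)$, $K=T_n(\kappa)$, and
\begin{equation}\label{eq:symbols}
m(\bt)=\frac12+\frac{\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)}{6},
\qquad
\kappa(\bt)=4-2\cos\theta_1-2\cos\theta_2 .
\end{equation}
Both are real symmetric and positive definite. We write $\|\cdot\|$ for the
Euclidean norm and the induced matrix norm; the row sums of $M$ give
$\|M\|\le1$.

As in~\cite[(3.14)]{DF}, the matrix of the discrete optimality system is
multiplied by $\diag(h^2I,I,I)$ on the left and by $\diag(I,h^{-2}I,h^{-2}I)$ on
the right. The result is the real symmetric matrix
\begin{equation}\label{eq:A}
\A=\begin{bmatrix}h^4M&O&K\\ O&\alpha M&-M\\ K&-M&O\end{bmatrix},
\qquad N=3n^2 .
\end{equation}

\section{Spectral analysis of the saddle--point sequence}
\label{sec:spectral}

We address three questions.
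\begin{enumerate}
\item[\emph{Q1}] How are the eigenvalues of $\A$ distributed as $n\to\infty$?
\item[\emph{Q2}] Can the domain of the symbol be reduced?
\item[\emph{Q3}] Do lower order terms in the constraint change the answer?
\end{enumerate}

\subsection{Notation and definitions}

We use the same notion of distribution as~\cite{DF}.

\begin{Definition}
Let $G\subset\mathbb{R}^2$ have finite positive measure $|G|$, and let
$\f:G\to\mathbb{C}^{s\times s}$ be measurable, with eigenvalues
$\mu_1(\bt),\dots,\mu_s(\bt)$. For matrices $A_N$ of order $N$, we write
$\{A_N\}_N\sim_\lambda(\f,G)$ if
\begin{equation}\label{eq:def}
\lim_{N\to\infty}\frac1N\sum_{l=1}^NF(\lambda_l(A_N))
=\frac1{|G|}\int_G\frac1s\sum_{i=1}^sF(\mu_i(\bt))\,d\bt
\end{equation}
for all continuous functions $F$ with compact support in $\mathbb{C}$.
\end{Definition}

The mean value over $\bt\in[-\pi,\pi]^2$ is denoted by $\E$.

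\subsection{The symbol of $\{\A\}_N$}

The function $\f$ below is that of~\cite[(3.17)--(3.18)]{DF}, written entry by
entry.

\begin{Theorem}\label{thm:main}
For every fixed $\alpha>0$, the matrices~\eqref{eq:A} satisfy
\[
\{\A\}_N\sim_\lambda(\f,[-\pi,\pi]^2),\qquad
\f=\begin{bmatrix}0&0&\kappa\\0&\alpha m&-m\\ \kappa&-m&0\end{bmatrix}.
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: plane waves are approximate eigenvectors.}
Let $w=w(\bt)$ be the unit vector with entries
$w_\bj=n^{-1}e^{-\iota\langle\bj,\bt\rangle}$, $\bj\in\Lambda$. For
$g\in\{m,\kappa\}$, the residual $\rho_g=T_n(g)w-g(\bt)w$ has entries
\[
(\rho_g)_\bj=-w_\bj\sum_{\bk\,:\ \bj-\bk\notin\Lambda}
\hat g_\bk\,e^{\iota\langle\bk,\bt\rangle}.
\]
The sum is empty unless $\bj$ is one of the at most $4n$ indices on the border
of $\Lambda$, and $\sum_\bk|\hat g_\bk|\le8$. Hence $\|\rho_g\|\le16/\sqrt n$.
Applying this to each block of~\eqref{eq:A}, and using $\|h^4Mw\|\le h^4$ for
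the first one, we get
\begin{equation}\label{eq:residual}
\|\A(v\otimes w)-(\f(\bt)v)\otimes w\|^2\le C/n
\qquad\text{for all unit vectors }v\in\mathbb{C}^3,
\end{equation}
where $C$ depends only on $\alpha$.

\emph{Step 2: averaging over the frequency.}
Let $x_1,\dots,x_N$ be orthonormal eigenvectors of $\A$, with eigenvalues
$\lambda_l$, and let $v_1,v_2,v_3$ be orthonormal eigenvectors of $\f(\bt)$,
with eigenvalues $\mu_i$. The weights $p_{il}(\bt)=|x_l^*(v_i\otimes w)|^2$
satisfy
\begin{equation}\label{eq:weights}
\sum_lp_{il}=1,\qquad
\sum_lp_{il}(\lambda_l-\mu_i)^2\le\frac Cn,\qquad
\E\sum_ip_{il}=\frac1{n^2}.
\end{equation}
Indeed, the first two sums are the squared norms of $v_i\otimes w$ and of its
residual in~\eqref{eq:residual}, computed in the basis $\{x_l\}$. The third sum
is $x_l^*(I_3\otimes ww^*)x_l$, and $\E ww^*=n^{-2}I$ by the orthogonality of
the exponentials.

A test function $F$ is bounded and uniformly continuous. So for every
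$\varepsilon>0$ there is an $L$ such that
$|F(s)-F(t)|\le\varepsilon+L(s-t)^2$ for all real $s,t$. By~\eqref{eq:weights},
\[
\biggl|\frac1N\sum_lF(\lambda_l)-\frac13\E\sum_iF(\mu_i)\biggr|
=\frac13\biggl|\E\sum_{i,l}p_{il}\bigl(F(\lambda_l)-F(\mu_i)\bigr)\biggr|
\le\varepsilon+\frac{LC}{n}.
\]
Let $n\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\begin{Remark}
The constants are explicit. For $v=(\xi_1,\xi_2,\xi_3)^T$, the residual
in~\eqref{eq:residual} has the blocks
\[
h^4\xi_1Mw+\xi_3\rho_\kappa,\qquad(\alpha\xi_2-\xi_3)\rho_m,\qquad
\xi_1\rho_\kappa-\xi_2\rho_m,
\]
so $C=256(\alpha+5)^2$ suffices. One can take $L=2\|F\|_\infty/\delta^2$, where
$|s-t|\le\delta$ implies $|F(s)-F(t)|\le\varepsilon$. No measurable choice of
the $v_i$ is needed, because the sums that are averaged do not depend on that
choice.
\end{Remark}

This settles \emph{Q1}, and we turn to \emph{Q2}. The passage to $[0,\pi]^2$
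in~\cite{DF} assumes that $\f$ is even in each variable separately. Because of
the term $\cos(\theta_1+\theta_2)$, it is only even in the two variables
jointly.

\begin{Proposition}\label{pro:domain}
For every fixed $\alpha>0$,
\[
\{\A\}_N\sim_\lambda(\f,[0,\pi]\times[-\pi,\pi])
\qquad\text{and}\qquad
\{\A\}_N\sim_\lambda(\f(2\,\cdot),[0,\pi]^2),
\]
whereas the relation $\{\A\}_N\sim_\lambda(\f,[0,\pi]^2)$ is false.
\end{Proposition}

\begin{proof}
The first two relations restate Theorem~\ref{thm:main}, since $\f(-\bt)=\f(\bt)$
and $\f$ is $2\pi$--periodic in each variable. For the last claim, row sums show
that all eigenvalues of $\A$ and of $\f(\bt)$ lie in $[-\alpha-9,\alpha+9]$.
Choose $F$ with $F(t)=t$ on this interval. The left side of~\eqref{eq:def} is
then
\[
\lim_{n\to\infty}\frac{\tr\A}{N}=\lim_{n\to\infty}\frac{h^4+\alpha}{6}
=\frac\alpha6 .
\]
Since $\int_{[0,\pi]^2}\cos(\theta_1+\theta_2)\,d\bt=-4$, the right side for
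$G=[0,\pi]^2$ is
\[
\frac{\alpha}{3\pi^2}\int_{[0,\pi]^2}m(\bt)\,d\bt
=\frac\alpha6-\frac{2\alpha}{9\pi^2}\neq\frac\alpha6 .\qedhere
\]
\end{proof}

\subsection{From the Laplacian to operators with lower order terms}

For \emph{Q3}, replace $-\nabla^2y$ by $-\nabla^2y+\mathbf{c}\cdot\nabla y+ry$,
with constants $\mathbf{c}\in\mathbb{R}^2$ and $r\in\mathbb{R}$. The scaled
matrix becomes
\begin{equation}\label{eq:S}
\Sn=\begin{bmatrix}h^4M&O&Z^T\\ O&\alpha M&-M\\ Z&-M&O\end{bmatrix},
\qquad Z=K+hV+rh^2M,
\end{equation}
where $V_{\bi\bj}=h^{-1}\int_\Omega(\mathbf{c}\cdot\nabla\phi_\bi)\phi_\bj$, in
the index convention of~\cite{DF}. Integration by parts gives $V^T=-V$. The next
result is~\cite[Proposition~2]{DF}, with the corrected domain.

\begin{Proposition}\label{pro:advection}
For fixed $\alpha>0$, $\mathbf{c}$ and $r$, we have
$\{\Sn\}_N\sim_\lambda(\f,[-\pi,\pi]^2)$.
\end{Proposition}

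\begin{proof}
Each row and each column of $V$ has at most seven nonzero entries. They are
bounded by $\sqrt2\,\|\mathbf{c}\|$, because $\|\nabla\phi_\bi\|\le\sqrt2/h$ and
$\int_\Omega|\phi_\bj|=h^2$. Thus $\|\Sn-\A\|=O(h)$, and~\eqref{eq:residual}
holds for $\Sn$ with a larger constant. Since $\Sn$ is real symmetric, Step~2
applies unchanged.
\end{proof}

\section{The preconditioned sequences}
\label{sec:prec}

The two preconditioners proposed in~\cite{DF} are
\[
\Pc_N=\begin{bmatrix}O&\alpha Z^T&O\\ O&\alpha M&-M\\ Z&-M&O\end{bmatrix},
\qquad
\Pc_{\mathrm{BCT}}=
\begin{bmatrix}O&O&Z^T\\ O&\alpha M&-M\\ Z&-M&O\end{bmatrix}.
\]
The Poisson case is $\mathbf{c}=0$, $r=0$, for which $Z=K$ and $\Sn=\A$. Block
substitution shows that each preconditioner is invertible exactly when $Z$ is.
This is automatic for $r\ge0$, because $x^TZx=x^TKx+rh^2x^TMx$ for real $x$.

Theorems~6 and~7 of~\cite{DF} say that the preconditioned sequences have the
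constant symbol~$1$. These too can be proved without GLT theory. We first
rederive the algebraic reduction of~\cite[Proposition~3]{DF}, and then count the
small eigenvalues of $K$.

\begin{Theorem}\label{thm:prec}
Let $\alpha>0$, let $Z$ in~\eqref{eq:S} be invertible, and let $\Pc$ be $\Pc_N$
or $\Pc_{\mathrm{BCT}}$. The eigenvalues of $\Pc^{-1}\Sn$ are real and at
least~$1$. For every $\varepsilon>0$, at most
\[
\frac14\Bigl(|r|+\frac1{\sqrt{\alpha\varepsilon}}\Bigr)
\]
of them exceed $1+\varepsilon$. In particular, if $\alpha,\mathbf{c},r$ are
fixed and $Z$ is invertible for all large $n$, then
$\{\Pc^{-1}\Sn\}_N\sim_\lambda(1,[0,\pi]^2)$.
\end{Theorem}

\begin{proof}
The matrices $\Sn$ and $\Pc$ differ only in their first block row, so
$\Sn-\Pc=JY$ with $J=[I\ O\ O]^T$ and $Y=J^T(\Sn-\Pc)$. For both choices of
$\Pc$, multiplication shows that
\[
X:=\Pc^{-1}J=\frac1\alpha\begin{bmatrix}Z^{-1}M\\ I\\ \alpha I\end{bmatrix}Z^{-T},
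\qquad
YX=J^T\Sn X-I=\frac{h^4}{\alpha}MZ^{-1}MZ^{-T}.
\]
Now $\Pc^{-1}\Sn=I+XY$, and $XY$ and $YX$ have the same nonzero eigenvalues,
with multiplicity. Moreover, $YX$ is similar to $\alpha^{-1}h^4(B^TB)^{-1}$,
where $B=M^{-1/2}ZM^{-1/2}$. So the spectrum of $\Pc^{-1}\Sn$ consists of $2n^2$
copies of $1$ and of the numbers $1+h^4/(\alpha\sigma^2)$, where $\sigma$ runs
over the singular values of $B$.

Suppose that $q$ of these numbers exceed $1+\varepsilon$, and put
$\tau=(\alpha\varepsilon)^{-1/2}$. The corresponding right singular vectors span
a real subspace of dimension $q$ on which
$y^TBy\le\|y\|\|By\|\le h^2\tau\|y\|^2$. Setting $y=M^{1/2}x$, we obtain a
subspace of dimension $q$ on which
\[
x^TKx\le h^2(\tau-r)\,x^TMx\le h^2(\tau+|r|)\|x\|^2 .
\]
By the min--max principle, at least $q$ eigenvalues of $K$ are at most
$h^2(\tau+|r|)$. The five--point matrix $K$ has the eigenvectors
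$[\sin(a\pi hj_1)\sin(b\pi hj_2)]_{\bj\in\Lambda}$, $1\le a,b\le n$, with
eigenvalues
\[
4\sin^2\frac{a\pi h}{2}+4\sin^2\frac{b\pi h}{2}\ \ge\ 4h^2(a^2+b^2).
\]
Only pairs with $a,b\le\frac12\sqrt{\tau+|r|}$ can therefore contribute, and
$q\le(\tau+|r|)/4$. Finally, for a test function $F$,
\[
\biggl|\frac1N\sum_lF\bigl(\lambda_l(\Pc^{-1}\Sn)\bigr)-F(1)\biggr|
\le\max_{1\le t\le1+\varepsilon}|F(t)-F(1)|+\frac{2q\|F\|_\infty}{N},
\]
and the last claim follows on letting $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{A numerical example}
\label{sec:example}

The effect of the domain can be seen in the data of~\cite[Section~3.2]{DF}. For
$\alpha=10^{-4}$, sampling $\f$ on $[0,\pi]^2$ leads there to three intervals,
approximately
\[
[-8.007,\,-0.971],\qquad[0,\ 6.09\cdot10^{-5}],\qquad[0.971,\ 8.007].
\]
At the omitted frequency $\bt=(\pi/3,-\pi/3)$ we have $m=5/6$ and $\kappa=2$, so
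\[
\det(tI-\f(\bt))=\bigl(t-\tfrac56\alpha\bigr)(t^2-4)-\tfrac{25}{36}\,t .
\]
This is positive at $t=7\alpha/10$ and negative at $t=5\alpha/6$. By continuity,
$\f$ has an eigenvalue in $(7\cdot10^{-5},10^{-4})$ on an open set of
frequencies. Apply Theorem~\ref{thm:main} to a function $F$ that is positive on
this interval and zero on the rest of the real line. It follows that a fixed
positive fraction of the eigenvalues of $\A$ lies outside the three intervals
for all large $n$. This agrees with~\cite[Table~1]{DF}, which reports $47$,
$179$ and $706$ outliers for $n=20$, $40$ and $80$. Each of these counts lies
between $0.11\,n^2$ and $0.12\,n^2$.

\section{Conclusions}
\label{sec:end}

We have derived the distribution theorem of Durastante and Furci, on its correct
domain, from the residual bound~\eqref{eq:residual} and the three
relations~\eqref{eq:weights}. The boundary, the block $h^4M$ and the lower order
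terms all enter through the same residual, which is why no separate perturbation
argument is needed. The proof takes advantage of symmetry and of the constant
stencil of the principal part. Variable diffusion coefficients and nonuniform
meshes, for which GLT theory is designed, have not been considered here.

\end{document}
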